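\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cNP}{\ensuremath{\mathsf{NP}}}
\newcommand{\cP}{\ensuremath{\mathsf{P}}}
\newcommand{\GED}{\mathit{GED}}
\newcommand{\TED}{\mathit{TED}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\brk}{brk}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\type}{type}

\begin{document}

\title{Quasi-NP-Hardness of Approximating Graph Edit Distance on Treewidth Two, and Unordered Tree Edit Distance, within $2^{\Omega(\sqrt{\log n})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The graph edit distance is commonly estimated from an optimal assignment of
vertices. Such estimates come without an approximation guarantee, but one may
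hope for good guarantees on graphs of simple structure. We show that even
planar graphs of treewidth two admit no polylogarithmic guarantee, unless
\cNP{} has quasi-polynomial time algorithms. Under this assumption, there is a
constant $c>0$ such that no efficient algorithm approximates the edit distance
of two such graphs on $n$ vertices within $2^{c\sqrt{\log n}}$. The hard graphs
have unbounded degree, carry no labels, and are identified by
Weisfeiler-Lehman refinement. The same conditional bound holds for the
unit-cost tree edit distance of unordered binary trees with four labels. For
both problems, every constant factor is \cNP-hard. The proofs go through a
nested assignment problem, which we show to be approximable within
$2^{O(\sqrt{\log n})}$ in polynomial time. For this intermediate problem, the
exponent of the lower bound is therefore tight up to a constant factor.
\end{abstract}

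\section{Introduction}
Classification and similarity search on structured data depend on a distance
that can be evaluated many times. For graphs, a standard choice is the
\emph{graph edit distance}, the cost of a cheapest sequence of insertions,
deletions and substitutions turning one graph into the other~\cite{Sanfeliu1983}.
Since it is \cNP-hard, applications usually solve an assignment problem on the
vertices and report the edit path induced by the solution~\cite{Riesen2009}.
Kriege, Giscard, Bause and Wilson~\cite{Kriege2019} obtain such an assignment in
linear time, using a tree metric derived from Weisfeiler-Lehman refinement. They
also prove a guarantee at distance zero: on graphs that are \emph{amenable} to
refinement~\cite{Arvind2015}, a modification of their method returns zero
exactly for isomorphic inputs. It is natural to ask whether this exactness can be
turned into a good approximation ratio, by a better tree, by better
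tie-breaking, or by any other efficient method.

We briefly review what is known. On arbitrary graphs, minimising the number of
edge mismatches is \cNP-hard within every constant factor~\cite{Arvind2012}.
An additive error of $\varepsilon n^2$ can be achieved in quasi-polynomial
time~\cite{Arora2002}, and in polynomial time for bounded VC
dimension~\cite{Dahan2026}, but this says little about sparse graphs. For those,
O'Donnell et al.~\cite{ODonnell2014} give conditional lower bounds and point to
planar graphs and graphs of bounded treewidth as candidates for robust
isomorphism algorithms. Exact computation is already \cNP-hard on
trees~\cite{Grohe2018} and on labelled paths~\cite{Limmer2026}. On labelled
paths the problem is essentially the string edit distance with moves. This has no
approximation scheme unless $\cP=\cNP$~\cite{Goldstein2005}, but can be
approximated within $O(\log n\log^* n)$~\cite{Cormode2007}. Limmer and
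Kriege~\cite{Limmer2026} observe that little is known about approximation in
restricted graph classes. In particular, the results above leave room for a
constant or polylogarithmic ratio on all planar graphs.

The situation is similar for the \emph{tree edit distance}, in which the
children of a deleted node are passed to its parent. For ordered trees it can be
computed in polynomial time~\cite{Tai1979}. For unordered trees it is
\cNP-hard~\cite{Zhang1992} and hard to approximate within some fixed
constant~\cite{Zhang1994}, and constant ratios are known for bounded
height~\cite{Akutsu2013}. We are not aware of a lower bound that grows with the
input size, either for this problem or for the edit distance of planar graphs.

\subsubsection*{Our contribution}
We prove that, unless \cNP{} has quasi-polynomial time algorithms, the
following cannot be approximated efficiently within $2^{c\sqrt{\log n}}$, for
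some constant $c>0$:
\begin{inparaenum}[(i)]
\item the graph edit distance of unlabelled, amenable, planar graphs of
      treewidth two and unbounded degree,
\item the unit-cost tree edit distance of unordered binary trees with four labels.
\end{inparaenum}
Every constant factor is \cNP-hard. Thus, under these assumptions, being able to
recognise isomorphic inputs by refinement does not yield a polylogarithmic
ratio, even on graphs that are very close to trees.

The main step is an assignment problem with two kinds of cost, one for
substituting labels and one for breaking up groups of three objects. We show
that the substitution cost is \cNP-hard to approximate within a constant even
when the algorithm may break \emph{polynomially many times more} groups than the
intended solution. This allows us to replace each bit of each label by a further
instance of the problem, and the gaps of the levels then multiply. We complement
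the construction with an algorithm, built from ordinary optimal assignments,
that approximates the resulting nested problem within $2^{O(\sqrt{\log n})}$.

Two ingredients are familiar. Representing a triple by a group that may be kept
or dissolved goes back to the \cNP-hardness proof of Zhang, Statman and
Shasha~\cite{Zhang1992}. Amplifying a gap by substituting an instance into itself
is a classical technique, see, e.g.,~\cite{Karger1997}. The alternating chains
that make the two work together were suggested by an example of
Laczkovich~\cite{Laczkovich1988} on measurable matchings.

\section{Fundamentals}
We fix our notation and state the one hardness result on which we build.
Logarithms are to base two and $[r]=\{1,\dots,r\}$.

\subsection{Graph theory}
Graphs are finite, simple and undirected. A graph has treewidth at most two if
and only if it has no $K_4$ minor. \emph{Weisfeiler-Lehman refinement}, or colour
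refinement, starts from a uniform colouring. In each round, the new colour of a
vertex encodes its old colour and the multiset of the colours of its neighbours.
A graph is \emph{amenable} if refinement distinguishes it from every
non-isomorphic graph~\cite{Arvind2015}.

\subsection{Edit distances}
An \emph{edit path} from $G$ to $H$ is a sequence of insertions and deletions of
edges and of isolated vertices that transforms $G$ into a graph isomorphic to
$H$. Edge operations cost $1$, and vertex operations may have any non-negative
cost. The least cost of an edit path is denoted by $\GED(G,H)$. Our upper bounds
use edge operations only, and our lower bounds count edge operations only.
Therefore, the results also apply to the minimum number of edge mismatches over
all vertex bijections.

Let $T_1$ and $T_2$ be rooted, unordered trees with labelled nodes. A
\emph{mapping} is a one-to-one set of pairs from $V(T_1)\times V(T_2)$ such that,
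for all its pairs $(x,y)$ and $(x',y')$, the node $x$ is an ancestor of $x'$ if
and only if $y$ is an ancestor of $y'$. Its cost is the number of pairs with
different labels plus the number of nodes contained in no pair. The unit-cost
tree edit distance $\TED(T_1,T_2)$ equals the least cost of a
mapping~\cite{Tai1979,Zhang1992}. It is different from the graph edit distance of
the underlying trees. We call a tree \emph{binary} if every node has at most two
children.

An algorithm approximates a distance $d$ within $\alpha$ if it returns a number
between $d$ and $\alpha d$.

\subsection{Three-dimensional matching}
An instance consists of disjoint sets $W_1,W_2,W_3$ of size $q$ and a set of
triples $\cT\subseteq W_1\times W_2\times W_3$. A \emph{matching} is a set of
pairwise disjoint triples, and it is \emph{perfect} if it has size $q$. We use the
following consequence of the PCP theorem, which holds for instances where each
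element occurs in a bounded number of triples.

\begin{theorem}[Petrank~\cite{Petrank1994}]\label{thm:petrank}
There are rational constants $0<\varepsilon<1\le\beta$ and a polynomial-time
algorithm that maps a 3-CNF formula to an instance with $|\cT|\le\beta q$ such
that the following holds. If the formula is satisfiable, there is a perfect
matching. Otherwise, every matching has size at most $(1-\varepsilon)q$.
\end{theorem}

\section{Assignments with bundles}\label{sec:bundles}
We turn a matching instance into an assignment instance whose labels are compared
by the Hamming distance. In addition, some objects are grouped, and we count how
many groups an assignment breaks.

\subsection{Construction}
Fix an instance of three-dimensional matching and an integer $R\ge1$. Let
$W=W_1\cup W_2\cup W_3$ and $L=2R+1$. The set of \emph{coordinates} is
\[
 C=\cT\cup(W\times[L]),\qquad m=|C|=|\cT|+3qL .
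\]
For $e\in W$ and $j\in[L]$ let $I(e,j)=\{(e,1),\dots,(e,j)\}$. We define two sets
$A$ and $B$ of \emph{items}. Each item $x$ has a \emph{type} in $\{1,2,3\}$ and a
\emph{label} $\ell(x)\subseteq C$.
\begin{itemize}
\item For $\tau=(e_1,e_2,e_3)\in\cT$, $i\in[3]$ and $j\in[2R]$, the \emph{chain
      item} $(\tau,i,j)$ has type $i$ and label $\{\tau\}\cup I(e_i,j)$. We call
      $j$ its \emph{height}. It belongs to $A$ if $j$ is even and to $B$ if $j$
      is odd.
\item For $e\in W_i$, the \emph{source} $s_e\in A$ has type $i$ and label
      $\emptyset$, and the \emph{sink} $t_e\in B$ has type $i$ and label $I(e,L)$.
\end{itemize}
Both sets contain $|\cT|R+q$ items of each type. We write
\[
 N=|A|=|B|=3(|\cT|R+q).
\]
For each $\tau$ and $j$, the three items $(\tau,1,j)$, $(\tau,2,j)$, $(\tau,3,j)$
form a \emph{bundle}. Let $\mathcal A$ and $\mathcal B$ be the sets of bundles in
$A$ and $B$, respectively. Each has $|\cT|R$ members.

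An \emph{assignment} is a type-preserving bijection $\sigma:A\to B$. Its
substitution cost and its number of broken bundles are
\[
 \sub(\sigma)=\sum_{a\in A}|\ell(a)\,\triangle\,\ell(\sigma(a))|,\qquad
 \brk(\sigma)=|\sigma(\mathcal A)\,\triangle\,\mathcal B| .
\]

The items with the same $\tau$ and $i$ form a chain that alternates between $B$
and $A$. Its members in $A$ can all be assigned downwards, or all upwards, at
almost the same cost. The second choice serves a sink. Serving a sink by skipping
part of a chain is expensive, and choosing differently for the three chains of a
triple breaks a bundle at every height.

\subsection{Structural results}
\begin{lemma}\label{lem:yes}
If there is a perfect matching, then there is an assignment $\sigma$ with
$\sub(\sigma)=N+6q$ and $\brk(\sigma)=2q$.
\end{lemma}
\begin{proof}
For a triple $\tau$ outside the matching, assign $(\tau,i,j)$ to $(\tau,i,j-1)$
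for all $i$ and all even $j$. For a triple $\tau=(e_1,e_2,e_3)$ of the matching,
assign $s_{e_i}$ to $(\tau,i,1)$, assign $(\tau,i,j)$ to $(\tau,i,j+1)$ for even
$j<2R$, and assign $(\tau,i,2R)$ to $t_{e_i}$. Since the matching is perfect, this
is a bijection. The $6q$ pairs involving a source or a sink cost $2$, and all
other pairs cost $1$. The broken bundles are those of height $1$ and $2R$ of the
$q$ chosen triples.
\end{proof}

The number of broken bundles in Lemma~\ref{lem:yes} does not depend on $R$. In
contrast, the next bound grows linearly with $R$.

\begin{lemma}\label{lem:no}
If every matching has size at most $(1-\varepsilon)q$, then every assignment
$\sigma$ satisfies
\[
 \brk(\sigma)+4\,(\sub(\sigma)-N)\ \ge\ \varepsilon qR .
\]
\end{lemma}
\begin{proof}
A label contains an even number of coordinates from $W\times[L]$ if its item is in
$A$, and an odd number if it is in $B$. Hence, every pair of $\sigma$ costs at
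least $1$. In a pair of cost exactly $1$, the labels agree on $\cT$. As a source
and a sink are at distance $L\ge3$, such a pair consists of two consecutive items
of one chain. Call all other pairs of $\sigma$ \emph{long}, and let $\Lambda$ be
their total cost. Each of them costs at least $2$, so
\begin{equation}\label{eq:long}
 \Lambda\le2\,(\sub(\sigma)-N).
\end{equation}

Fix an even height $j\in[2R]$. We extract a matching from this height. For
$i\in[3]$ let $F_i$ be the set of triples $\tau$ for which $\sigma$ assigns
$(\tau,i,j)$ to $(\tau,i,j+1)$; this set is empty if $j=2R$. For $e\in W_i$ let
$f_e$ be the number of triples in $F_i$ containing $e$. Let $g_e$ be the number of
long pairs whose labels differ in the coordinate $(e,j+1)$. We claim that
\begin{equation}\label{eq:flux}
 |f_e-1|\le g_e .
\end{equation}
Let $Z$ be the set of items whose label contains $(e,j+1)$. It consists of $t_e$
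and the items $(\tau,i,j')$ with $e\in\tau$ and $j+1\le j'\le2R$. This range
contains equally many odd and even heights, so $|Z\cap B|=|Z\cap A|+1$. The number
of pairs having only their $B$-item in $Z$ therefore exceeds the number of pairs
having only their $A$-item in $Z$ by exactly one. Among the pairs of these two
kinds, $g_e$ are long. Each of the others joins the heights $j$ and $j+1$ of a
chain. It is thus of the first kind, and there are $f_e$ such pairs. This
proves~\eqref{eq:flux}.

Let $G_j=\sum_{e\in W}g_e$, and let $b_j$ be the number of bundles of height $j$
that $\sigma$ does not map to a bundle. By~\eqref{eq:flux},
\[
 |F_1|=\sum_{e\in W_1}f_e\ge q-G_j .
\]
If $\tau\in F_1$ and its bundle of height $j$ is mapped to a bundle, then the image
is the bundle containing $(\tau,1,j+1)$. Since types are preserved,
$\tau\in F_2\cap F_3$. Consequently,
\[
 |F_1\cap F_2\cap F_3|\ge q-G_j-b_j .
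\]
For each $e\in W$ in turn, discard all but one of the remaining triples of this
intersection that contain $e$. By~\eqref{eq:flux}, at most $g_e$ triples are
discarded for $e$. We are left with a matching of size at least $q-2G_j-b_j$, and
so $\varepsilon q\le b_j+2G_j$.

Finally, we sum over the $R$ even heights. Different heights refer to different
bundles and different coordinates, so $\sum_jb_j\le\brk(\sigma)$ and
$\sum_jG_j\le\Lambda$. The statement follows from~\eqref{eq:long}.
\end{proof}

\section{Nested assignments}\label{sec:nested}
We now let the cost of substituting one bit of a label be the optimal cost of
another instance.

\subsection{Bundled trees}
A \emph{typed tree} is a rooted tree in which every non-root vertex $v$ has a
positive integer $\type(v)$. We require it to be \emph{uniform}: the multiset of
the types of the children of a vertex depends only on its depth. In particular, all
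leaves have the same depth. A \emph{bundled tree} is a typed tree with a family of
pairwise disjoint \emph{bundles}, each consisting of three siblings of different
types. Every bundle has a positive integer \emph{weight}, which is a function of
its depth.

Consider bundled trees $X$ and $Y$ with isomorphic typed trees and the same weight
function. An \emph{alignment} is a type-preserving isomorphism $\pi$ of the rooted
trees. A bundle of $X$ or $Y$ is \emph{broken} if it does not correspond under
$\pi$ to a bundle of the other tree. The cost of $\pi$ is the total weight of the
broken bundles, and $d(X,Y)$ is the least cost of an alignment. The function $d$
is symmetric and, by composing alignments, satisfies the triangle inequality.

\subsection{Amplifying the gap}
\begin{theorem}\label{thm:nested}
There is a constant $0<\delta<1/4$ and an algorithm that, given a 3-CNF formula of
length $\lambda$ and an integer $h\ge1$, computes bundled trees $X,Y$ and an
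integer $K\ge2$ such that
\begin{itemize}
\item $d(X,Y)\le K$ if the formula is satisfiable, and
\item $d(X,Y)\ge(1+\delta)^hK$ otherwise.
\end{itemize}
The running time, the types and $K$ are at most $(\lambda2^h)^{O(h)}$. The two
trees have the same total bundle weight, every weight is at most $K$, and the
roots have at least two children.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:petrank} and set
\[
 \delta=\frac{\varepsilon}{112\beta},\qquad
 P=\left\lceil\frac{(1+\delta)^h}{\delta}\right\rceil,\qquad
 R=\left\lceil\frac{128}{\varepsilon}\right\rceil P .
\]
Construct $A$ and $B$ as in Section~\ref{sec:bundles}, identify $C$ with $[m]$,
and let
\[
 U=N+6q+2qP .
\]
We have $6q+2qP\le8qP\le\varepsilon qR/16$ and $N\le6\beta qR$. Hence,
\begin{equation}\label{eq:U}
 U\le N+\varepsilon qR/16\le7\beta qR .
\end{equation}

Both $X_0$ and $Y_0$ consist of a root with six children of types $1,\dots,6$.
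Each has one bundle of weight $1$, formed by the types $1,2,3$ in $X_0$ and by the
types $4,5,6$ in $Y_0$.

For $1\le l\le h$, the root of $X_l$ has one child for each item $a\in A$, with
the type of that item. These children form the bundles $\mathcal A$, which get the
weight
\[
 w_l=2PU^{l-1}.
\]
The child for $a$ has one child of type $c$ for every $c\in[m]$. This vertex is
the root of a copy of $Y_{l-1}$ if $c\in\ell(a)$, and of a copy of $X_{l-1}$
otherwise. The tree $Y_l$ is obtained in the same way from $B$ and $\mathcal B$.
By induction, $X_l$ and $Y_l$ have isomorphic uniform typed trees and the same
total bundle weight.

Let $d_l=d(X_l,Y_l)$, so $d_0=2$. An alignment of $X_l$ and $Y_l$ restricts to an
assignment $\sigma:A\to B$. The types then force it to map the $c$th child of $a$
to the $c$th child of $\sigma(a)$. The subtrees below these children can be aligned
independently of each other. The least cost of doing so is $0$ if $\ell(a)$ and
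$\ell(\sigma(a))$ agree on $c$, and $d_{l-1}$ otherwise. Thus,
\begin{equation}\label{eq:rec}
 d_l=\min_\sigma\bigl(d_{l-1}\sub(\sigma)+w_l\brk(\sigma)\bigr).
\end{equation}

If the formula is satisfiable, then Lemma~\ref{lem:yes} and induction give
\[
 d_l\le2U^{l-1}(N+6q)+2PU^{l-1}\cdot2q=2U^l .
\]

Now assume that it is unsatisfiable. We show $d_l\ge(1+\delta)^l\cdot2U^l$ for all
$l\le h$ by induction. Let $\sigma$ attain the minimum in~\eqref{eq:rec}. If
$\brk(\sigma)\ge\varepsilon qR/2$, then by~\eqref{eq:U}
\[
 d_l\ge\varepsilon qR\,PU^{l-1}\ge\frac{\varepsilon P}{7\beta}U^l
    =8\delta P\cdot2U^l\ge(1+\delta)^h\cdot2U^l .
\]
Otherwise, Lemma~\ref{lem:no} and~\eqref{eq:U} yield
\[
 \sub(\sigma)\ge N+\frac{\varepsilon qR}{8}\ge U+\frac{\varepsilon qR}{16}
 \ge(1+\delta)U ,
\]
and so $d_l\ge(1+\delta)U d_{l-1}$. This completes the induction.

We output $X=X_h$, $Y=Y_h$ and $K=2U^h$. Since $P\le U$, all weights are at most
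$K$. The trees have at most $7(3Nm)^h$ vertices. The size bounds follow, because
$N$, $m$ and $U$ are $O(q2^h)$ and $q$ is polynomial in $\lambda$.
\end{proof}

\subsection{A matching upper bound}
In the proof above, the branching of the tree has to be about as large as the gap
we aim for. The next result shows that this is unavoidable. It is not needed for
the lower bounds.

\begin{theorem}\label{thm:upper}
For bundled trees with $\nu$ vertices, $d(X,Y)$ can be approximated within
$2^{O(\sqrt{\log\nu})}$ in polynomial time.
\end{theorem}
\begin{proof}
Let $t=2^{\sqrt{\log\nu}}$. For vertices $u,v$ of equal depth in $X\cup Y$, let
$d(u,v)$ be the distance between the subtrees rooted at them. Proceeding from the
leaves, where $D=0$, we compute a pseudometric $D\ge d$ on the vertices of each
depth.

Suppose that $u$ and $v$ have $b$ children each and that bundles of these children
have weight $w$. For a type-preserving bijection $\sigma$ between the children, let
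$\brk(\sigma)$ be the number of bundles it breaks, and define
\[
 S(\sigma)=\sum_aD(a,\sigma(a)),\qquad \val(\sigma)=S(\sigma)+w\brk(\sigma).
\]
Then $\val(\sigma)\ge d(u,v)$. Let $\sigma^*$ be induced by an optimal alignment
of the two subtrees. We choose $\sigma$ in one of two ways.

If $b\le t$, we compute a minimiser of $S$ among all bijections, and another one
among the bijections that break no bundle, if there are any. Both are ordinary
assignment problems; in the second, the objects are the bundles and the unbundled
children. We keep the bijection of smaller value. No bijection breaks more than
$2b/3\le t$ bundles. Distinguishing whether or not $\brk(\sigma^*)=0$, we obtain
\begin{equation}\label{eq:small}
 \val(\sigma)\le S(\sigma^*)+t\,w\brk(\sigma^*).
\end{equation}

If $b>t$, we first compute an optimal partial matching between bundles with the
same three types. A matched pair costs the sum of the $D$-distances of
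corresponding members, and an unmatched bundle costs $w$. The optimum is at most
$\val(\sigma^*)$. Let $\mu$ be the resulting partial map on the children. We extend
it to $\sigma$ by an assignment of the remaining children with minimum $D$-cost.
Following $\sigma^*$ and $\mu^{-1}$ alternately gives disjoint paths from the
remaining children of $u$ to those of $v$, and these paths preserve types. By the
triangle inequality, the extension costs at most $S(\sigma^*)$ plus the $D$-cost of
$\mu$. Hence,
\begin{equation}\label{eq:large}
 \val(\sigma)\le3\val(\sigma^*).
\end{equation}

Let $D$ on the current depth be the shortest-path pseudometric generated by the
values found for all pairs $u,v$. It is at least $d$ by the triangle inequality.
Equations~\eqref{eq:small} and~\eqref{eq:large} give $D\le t\,3^p d$ by induction,
where $p$ is the number of depths processed so far with $b>t$. Uniformity implies
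$t^p\le\nu$. Therefore, $p\le\sqrt{\log\nu}$ and the ratio is at most
$6^{\sqrt{\log\nu}}$.
\end{proof}

\section{Hardness of approximating edit distances}
Throughout this section, $X$, $Y$ and $K$ are given by Theorem~\ref{thm:nested} and
$\gamma=(1+\delta)^h$. We identify the two typed trees and write $V=[\nu]$ for
their common vertex set. To realise $d(X,Y)$ as an edit distance, we make the tree
too expensive to change and charge for the bundles in proportion to their weights.

\subsection{Planar graphs of treewidth two}
\begin{theorem}\label{thm:ged}
Given a 3-CNF formula of length $\lambda$ and an integer $h\ge1$, one can compute in
time $(\lambda2^h)^{O(h)}$ two unlabelled graphs $G,H$ and an integer $k\ge1$ such
that
\begin{itemize}
\item $\GED(G,H)\le k$ if the formula is satisfiable, and
\item $\GED(G,H)\ge(1+\delta)^hk/5$ otherwise.
\end{itemize}
Both graphs are connected, bipartite, planar and amenable, and have treewidth two.
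They have the same number of vertices and the same number of edges.
\end{theorem}
\begin{proof}
Let $s=\nu^2$, $M=4\lceil\gamma\rceil sK$ and $k=5sK$. We define a multiplicity
$w_G(uv)$ for each unordered pair of distinct vertices of $V$.
\begin{itemize}
\item If $u$ is the parent of $v$, then $w_G(uv)=M\cdot\type(v)$.
\item If $\{v_1,v_2,v_3\}$ is a bundle of $X$ of weight $w$, listed by increasing
      type, then $w_G(v_1v_2)=w_G(v_2v_3)=sw$.
\item All other pairs have multiplicity $0$.
\end{itemize}
The graph $G$ consists of $V$ and, for each pair $uv$, of $w_G(uv)$ new vertices
adjacent to exactly $u$ and $v$, which we call \emph{connectors}. In addition, each
$v\in[\nu]$ receives $v$ pendant vertices. We obtain $w_H$ and $H$ from $Y$ in the
same way. Since the total bundle weights agree, so do the numbers of vertices and
edges. For a permutation $\pi$ of $V$ let
\[
 D(\pi)=\sum_{uv}\bigl|w_G(uv)-w_H(\pi(u)\pi(v))\bigr| .
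\]

\emph{Structure.} Consider the graph on $V$ formed by the pairs of positive
multiplicity. Bundles are disjoint, so each of its blocks is an edge, or a path on
three siblings together with their parent. It is therefore planar and of treewidth
two. Replacing edges by parallel paths of length two and adding pendant vertices
preserves these properties. The result is connected, and bipartite with $V$ as one
side.

The vertices of $V$ have degree at least $M$, and all others have degree at most
$2$. After two rounds of refinement, each $v\in V$ has a unique colour because of
its number of pendant neighbours. After three rounds, two vertices outside $V$
have the same colour only if they have the same neighbourhood. Thus, every colour
class is independent, and any two classes are joined completely or not at all. A
graph that refinement does not distinguish from $G$ has the same class sizes and
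the same numbers of neighbours between classes. It is therefore isomorphic to $G$.
The same holds for $H$.

\emph{Satisfiable formulas.} Let $\pi$ be an alignment of cost at most $K$. Only
broken bundles contribute to $D(\pi)$, each through two pairs, so $D(\pi)\le2sK$.
The graphs have equally many connectors. It therefore suffices to move
$D(\pi)/2\le sK$ connectors to other pairs, using at most four edge operations for
each. There are at most $s$ pendant vertices, and each can be moved with two
operations. The total is at most $4sK+2s\le k$.

\emph{Unsatisfiable formulas.} Suppose there is an edit path with $z<\gamma sK$
edge operations, so that $z<M/4$. It induces an injection $\varphi$ from the
vertices of $G$ that are never deleted into $V(H)$. Call an edge of $G$ \emph{kept}
if it is never deleted, and an edge of $H$ kept if it is the image of a kept edge.
In the two graphs together, at most $z$ edges are not kept.

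Every $v\in V$ has at least $M-z\ge3$ kept edges, so $\varphi(v)$ is defined and
lies in $V$. Hence, $\varphi$ restricts to a permutation $\pi$ of $V$. The
connectors of $uv$ whose two edges are kept are mapped injectively to connectors of
$\pi(u)\pi(v)$. So at least $w_G(uv)-w_H(\pi(u)\pi(v))$ connectors of $uv$ have an
edge that is not kept. The symmetric statement holds in $H$, and summing over all
pairs gives
\[
 D(\pi)\le z<M/4 .
\]

Tree edges have multiplicities that are positive multiples of $M$, while all other
multiplicities are at most $sK\le M/4$. Consequently, $\pi$ maps tree edges to tree
edges of the same multiplicity and is an automorphism of the unrooted tree. The
root has at least two children and all leaves have the same depth, so the root is
the unique centre and is fixed. Thus, $\pi$ preserves parents and types, i.e., it
is an alignment.

Consider a bundle $\{v_1,v_2,v_3\}$ of weight $w$ in one of the trees. If both
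$v_1v_2$ and $v_2v_3$ correspond to pairs of positive multiplicity in the other
graph, then these pairs lie in bundles with a common vertex. They thus lie in a
single bundle, and $\{v_1,v_2,v_3\}$ is not broken. So each broken bundle contains
a pair of multiplicity $sw$ that corresponds to a pair of multiplicity $0$.
Different broken bundles account for different terms of $D(\pi)$. We conclude
\[
 z\ge D(\pi)\ge s\,d(X,Y)\ge\gamma sK ,
\]
a contradiction. Hence, $\GED(G,H)\ge\gamma sK=\gamma k/5$.
\end{proof}

\subsection{Unordered trees}
For the tree edit distance, the ancestor condition takes over the role of the large
multiplicities, and vertices of large degree are no longer needed.

\begin{theorem}\label{thm:ted}
Given a 3-CNF formula of length $\lambda$ and an integer $h\ge1$, one can compute in
time $(\lambda2^h)^{O(h)}$ two unordered binary trees $T_1,T_2$ with labels in
$\{0,1,2,3\}$ and an integer $k\ge1$ such that
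\begin{itemize}
\item $\TED(T_1,T_2)\le k$ if the formula is satisfiable, and
\item $\TED(T_1,T_2)\ge(1+\delta)^hk/4$ otherwise.
\end{itemize}
\end{theorem}
\begin{proof}
Let $M=\lceil\gamma\rceil\nu K$ and $k=2\nu K$, and give the root the type $1$. We
obtain $T_1$ from $X$, and $T_2$ from $Y$, in three steps.
\begin{enumerate}
\item Replace each $v\in V$ by a downward \emph{vertex path} of $M\cdot\type(v)$
      nodes, labelled with the depth of $v$ modulo $2$. The paths of the children
      of $v$ are attached to its last node.
\item For each bundle of weight $w$, insert one downward \emph{bundle path} of
      $\nu w$ nodes with label $2$ between the parent's path and the paths of the
      three members.
\item Split every node with more than two children by inserting auxiliary nodes
      with label $3$ below it, until the tree is binary.
\end{enumerate}
Each tree has at most $\nu$ leaves, so at most $\nu$ auxiliary nodes are needed.

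\emph{Satisfiable formulas.} Let $\pi$ be an alignment of cost at most $K$. Pair the
path of each $v$ with that of $\pi(v)$, and the path of each unbroken bundle with
that of its image, node by node. This preserves labels and the ancestor relation.
The unpaired nodes are auxiliary or lie on paths of broken bundles. The cost is at
most $2\nu+\nu K\le k$.

\emph{Unsatisfiable formulas.} Suppose there is a mapping of cost $z<\gamma\nu K/2$.
Call a node \emph{good} if it is paired with a node of the same label, and
\emph{bad} otherwise. The two trees contain at most $2z<M$ bad nodes in total, so
every vertex path contains a good node.

We claim that the partners of all good nodes on the path of $v$ lie on a single
vertex path. Otherwise, two nodes $x,x'$ on the path of $v$ are paired with nodes
on the paths of different vertices $u,u'$. These vertices are comparable in the
ancestor order, and their depths have the same parity. So a vertex path with the
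opposite label lies strictly between them. The partner of any node on that path
would lie between $x$ and $x'$, hence on the path of $v$, and would have a
different label. All of its at least $M$ nodes are therefore bad, which is
impossible.

The claim holds in both directions, so the good nodes define a permutation $\pi$ of
$V$. The paths of $v$ and $\pi(v)$ have equally many good nodes. Their lengths thus
differ by less than $M$, and $\type(v)=\type(\pi(v))$. The mapping preserves the
ancestor relation, and so does $\pi$. Hence, $\pi$ is an alignment.

A good node on the path of a bundle is paired with a node on the path of a bundle
of the other tree. The vertex paths below these two nodes correspond under $\pi$.
In both trees, the topmost of them belong to the three members of the bundle, so
the two bundles correspond under $\pi$. All nodes on paths of broken bundles are
therefore bad, and
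\[
 2z\ge\nu\,d(X,Y)\ge\gamma\nu K ,
\]
a contradiction. Hence, $\TED(T_1,T_2)\ge\gamma\nu K/2=\gamma k/4$.
\end{proof}

\subsection{Consequences for approximation algorithms}
\begin{theorem}\label{thm:main}
Consider the graph edit distance of unlabelled, amenable, planar graphs of
treewidth two, with no bound on the degree. Also consider the unit-cost tree edit
distance of unordered binary trees with four labels. Let $n$ be the number of
vertices of the larger input. There is a constant $c>0$ such that the following
holds for both problems.
\begin{enumerate}
\item[(a)] Approximation within any constant factor is \cNP-hard.
\item[(b)] A polynomial-time approximation within $2^{c\sqrt{\log n}}$ implies that
  3-SAT can be solved in time $\lambda^{O(\log\lambda)}$. A quasi-polynomial time
  approximation within this factor implies that all of \cNP{} has
  quasi-polynomial time algorithms.
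\item[(c)] Under the Exponential Time Hypothesis~\cite{Impagliazzo2001}, this factor
  cannot be achieved in time $\exp(O(2^{c\sqrt{\log n}}))$.
\end{enumerate}
\end{theorem}
\begin{proof}
For constant $h$, the reductions of Theorems~\ref{thm:ged} and~\ref{thm:ted} take
polynomial time. Their gap is at least $(1+\delta)^h/5$, which can be made
arbitrarily large. This proves~(a).

Now let $h=\lceil\log\lambda\rceil$. There is a constant $c_0$ such that the running
time of the reductions, and hence $n$, is at most $2^{c_0\log^2\lambda}$ for
$\lambda\ge2$. Since $\log(1+\delta)\ge\delta$, the gap is at least
$\lambda^\delta/5$. For $c=\delta/(2\sqrt{c_0})$ and large $\lambda$ we have
\[
 2^{c\sqrt{\log n}}\le\lambda^{\delta/2}<\lambda^\delta/5 .
\]
An approximation within this factor thus decides satisfiability, which
gives~(b). Under the assumption of~(c) on the running time, it does so in time
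$\exp(O(\lambda^{1/8}))$. A formula with $v$ variables and no repeated clauses has
length $O(v^3\log v)$. The running time is therefore $2^{o(v)}$, contradicting the
hypothesis.
\end{proof}

The same choice of $h$ in Theorem~\ref{thm:nested} gives the corresponding lower
bound for $d$. Together with Theorem~\ref{thm:upper}, the best polynomial-time ratio
for bundled trees is $2^{\Theta(\sqrt{\log\nu})}$, unless \cNP{} has
quasi-polynomial time algorithms.

Theorem~\ref{thm:main} applies in particular to assignment-based methods such
as~\cite{Riesen2009,Kriege2019}. Under its assumptions, no efficiently computable
cost function, tree metric or tie-breaking rule gives them a polylogarithmic ratio
on these graphs. This is the case although refinement tells apart all vertices
with different neighbourhoods within three rounds.

\section{Conclusion}
Unless \cNP{} has quasi-polynomial time algorithms, neither the edit distance of
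planar graphs of treewidth two nor the unordered tree edit distance can be
approximated efficiently within $2^{c\sqrt{\log n}}$. The loss comes from nesting
assignment problems that are each hard only by a constant factor. Our matching upper
bound covers bundled trees only, and we do not prove a subpolynomial ratio for
either edit distance in general. Moreover, the graph construction relies on
vertices of large degree. It does not settle the approximability on planar graphs of
bounded degree, which include most molecular graphs.

\end{document}
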